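# Amenability and the price of invariance for Metropolis–Haar kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Haar-mixture proposal behaves identically on all translates of a target under a group $G$. We ask what this invariance costs, comparing proposals fixed in advance by their worst spectral gap over a family of targets. Let $G$ be locally compact and second countable, and consider invariant families with dominated $X$-marginals on spaces $(G/K)\times X$, where $K$ is compact. We prove that equivariant proposals achieve the minimax value for all such families if and only if $G$ is amenable. We then measure the loss on matrix spaces. For $d\times d$ Wishart targets with unknown scale and an integer number $n\ge d+2$ of degrees of freedom, the best $\mathrm{GL}_d$-equivariant proposal has relaxation time of exact order $nd^2/(n-d)$, against $d^2$ without the constraint. For $n\le 2d$, no guided version of an equivariant kernel improves the order of the worst asymptotic variance. For diffuse $2\times2$ Wishart laws conditioned on the determinant, the loss is exponential.

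## 1 Introduction

### 1.1 Invariant Metropolis kernel

A gradient-free Metropolis kernel has to choose its proposal with little knowledge of the target. When the location, scale or shape of the target is unknown, a natural remedy is to make the proposal equivariant under the corresponding group.

Kamatani and Song (2020) gave a general recipe for this. They mix a reversible proposal over the group, using Haar measure as a prior, and obtain the Metropolis–Haar kernel. They then add a direction variable to obtain a non-reversible guided kernel. They expect the mixture to be robust, support this by simulation, and note that the construction extends to positive definite matrices.

Equivariance makes performance constant along an orbit of targets, but that constant may be poor. In this paper we ask whether a proposal that breaks the symmetry can do better on every translate at once. The answer depends on amenability.

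If the group is amenable, any proposal can be replaced by an equivariant one without lowering the worst spectral gap. If the original proposal is reversible for an invariant reference measure, the replacement is a Haar mixture. This covers the groups $\mathbb R_+$ and $\mathbb R_+^d$ used by Kamatani and Song. Conversely, every non-amenable group has families of targets on which equivariance loses an arbitrarily large factor. Section 1.4 gives the setting for both statements.

The group $\mathrm{GL}_d$ is not amenable for $d\ge2$, and the loss appears already for Wishart and inverse Wishart targets. With $n\ge d+2$ degrees of freedom, $n$ an integer, it has exact order $n/(n-d)$. For the weakly informative choice $n=d+2$, every equivariant kernel, guided or not, has an observable with autocorrelation time of order at least $d^3$. A reversible kernel based on the Cholesky factor needs only order $d^2$. In a $2\times2$ example with concentration parameter $\varepsilon\to0$, the comparison is between a power of $1/\varepsilon$ and $\log(1/\varepsilon)$.

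### 1.2 Literature review

The model for our question is the Hunt–Stein theorem of decision theory; see Bondar and Milnes (1981) and Orbanz (2024). We borrow its averaging argument. Its failure for $\mathrm{GL}_d$ was exploited by James and Stein (1961), whose covariance estimator is equivariant only under triangular matrices. Their weights $(n+d+1-2i)^{-1}$ reappear below as proposal variances. Our converse is in the spirit of the free-group example of Stone (1976), and uses the spectral view of amenability due to Kesten (1959).

For Markov chains, Boyd et al. (2009) use averaging over a finite symmetry group to find fastest mixing chains, and Choi, Lim and Wang (2025) study group-averaged kernels on finite spaces. Liu and Wu (1999) and Hobert and Marchev (2008) prove optimality of Haar measure within parameter-expanded data augmentation. These works concern a single known target.

The closest work on matrix spaces is Beskos and Kamatani (2020). Their mixed preconditioned Crank–Nicolson kernel is $\mathrm{GL}_d$-equivariant, and they study its geometric ergodicity. Affine invariant ensemble samplers were introduced by Goodman and Weare (2010), and Chen (2025) gives scaling limits for particular moves. Our bounds apply to all equivariant proposals simultaneously.

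Andrieu and Livingstone (2021) show that guiding does not increase the discounted asymptotic variance, and Gagnon and Maire (2024) limit the possible increase for more general lifts. We need a bound in the opposite direction. Section 6 uses the conductance argument of Chen, Lovász and Pak (1999). Section 5 uses non-amenability itself.

### 1.3 Construction of the paper

Section 2 proves the amenability criterion. Section 3 introduces the Cholesky kernel, which serves as the benchmark for Wishart targets. Section 4 finds the best order available to equivariant kernels, and Section 5 extends the obstruction to guided kernels. Section 6 gives the exponential example, and Section 7 discusses limitations.

### 1.4 Some group related concepts

Throughout, $G$ is a locally compact, second countable Hausdorff group with right Haar measure $\nu$. It is *amenable* if $L^\infty(G)$ has a left-invariant mean. Equivalently (Paterson, 1988), there are probability densities $f_k$ such that
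$$\epsilon_k(a):=\int|f_k(ga^{-1})-f_k(g)|\,\nu(\mathrm dg)\to0\qquad(a\in G).\tag{1.1}$$
Compact groups and solvable groups are amenable.

The state space is $E=(G/K)\times X$, where $K$ is a compact subgroup, $X$ is a standard Borel space, and $G$ acts on the first factor. We write $o$ for the coset $K$ and $\mathrm{vol}$ for the invariant measure on $G/K$. Examples are $\mathbb R^d\setminus\{0\}$ under scaling, and the cone $\mathbb S_d^+=\mathrm{GL}_d/\mathrm O(d)$ of positive definite matrices under $S\mapsto gSg^\top$.

A family $\mathcal P$ of probability measures on $E$ is *admissible* if it is $G$-invariant and its $X$-marginals are all absolutely continuous with respect to one probability measure $\omega$.

For a kernel $Q$, put $Q_g(x,A)=Q(gx,gA)$. The kernel is *equivariant* if $Q_g=Q$ for all $g$. If $Q$ is $\mu$-reversible and $\mu_g(A)=\mu(gA)$, its *Haar mixture* $Q_*$ is characterised by
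$$\mu_*(\mathrm dx)Q_*(x,\mathrm dy)=\int\mu_g(\mathrm dx)Q_g(x,\mathrm dy)\,\nu(\mathrm dg),\qquad\mu_*=\int\mu_g\,\nu(\mathrm dg),\tag{1.2}$$
provided $\mu_*$ is $\sigma$-finite and dominates $\mu$. Haar mixtures are equivariant by the right invariance of $\nu$.

The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L^2$ norm. The traceless part of a matrix $H$ is $H^\circ$.

## 2 Minimax kernel and amenability

### 2.1 Accepted flow and minimax gap

For a target $\Pi$ and a proposal $Q$, let $F=\Pi\otimes Q$, and let $\check F$ be its image under $(x,y)\mapsto(y,x)$. The *accepted flow* is $J=F\wedge\check F$. The Metropolis–Hastings kernel accepts with probability $\mathrm dJ/\mathrm dF$ (Tierney, 1998). Its Dirichlet form and spectral gap are
$$\mathcal E_Q(f)=\frac12\int(f(y)-f(x))^2\,\mathrm dJ,\qquad\operatorname{Gap}(Q,\Pi)=\inf_f\frac{\mathcal E_Q(f)}{\operatorname{Var}_\Pi f}.$$
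The relaxation time is the inverse of the gap.

We use two facts repeatedly. First, $J$ is the largest symmetric measure below $F$. Second, $\mathcal E_Q(f)$ is concave under mixtures of $Q$, because it is an infimum of linear functionals:
$$2\mathcal E_Q(f)=\inf_{B\subset E^2}\Big\{\int_B(f(y)-f(x))^2\,\mathrm dF+\int_{B^c}(f(y)-f(x))^2\,\mathrm d\check F\Big\}.$$

**Definition 2.1 (Minimax gap).** Let
$$\gamma(\mathcal P)=\sup_Q\inf_{\Pi\in\mathcal P}\operatorname{Gap}(Q,\Pi),$$
and let $\gamma_G(\mathcal P)$ be the same supremum over equivariant $Q$. The proposal may depend on $\mathcal P$, but not on the member being sampled.

### 2.2 Amenable groups

**Theorem 2.2.** *Let $G$ be amenable and $\mathcal P$ admissible. For every proposal $Q$ there is an equivariant proposal $\bar Q$ such that*
$$\operatorname{Gap}(\bar Q,\Pi)\ge\inf_{g\in G}\operatorname{Gap}(Q,g\Pi)\qquad(\Pi\in\mathcal P).$$
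*In particular, $\gamma_G(\mathcal P)=\gamma(\mathcal P)$. If $Q$ is reversible for $\mu_*=\mathrm{vol}\otimes\omega$, then $\bar Q$ agrees $\mu_*$-almost everywhere with a Haar mixture.*

*Proof.* Only the Borel structure of $X$ matters, so take $X$ compact metric. Put $Q^k=\int Q_gf_k(g)\nu(\mathrm dg)$. By (1.1),
$$\|(Q^k)_a(x,\cdot)-Q^k(x,\cdot)\|_{\mathrm{TV}}\le\epsilon_k(a).\tag{2.1}$$

*Construction.* Along a subsequence, $\omega(\mathrm d\xi)Q^k((o,\xi),\mathrm dy)$ converges vaguely on $X\times E$. The limit has first marginal at most $\omega$, so it equals $\omega(\mathrm d\xi)R_0(\xi,\mathrm dy)$ for a sub-Markov kernel $R_0$. By density, the convergence holds for all test functions in $L^1(\omega;C_0(E))$.

By (2.1), the limit is invariant under the action of $K$ on $y$. Averaging over $K$, we may assume that every $R_0(\xi,\cdot)$ is $K$-invariant. Then
$$R((ao,\xi),A)=R_0(\xi,a^{-1}A)$$
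is well defined and equivariant. Let $\bar Q(x,\cdot)=R(x,\cdot)+(1-R(x,E))\delta_x$.

*Convergence.* Choose a Borel map $s:E\to G$ with $x=(s(x)o,\xi(x))$. For $\Phi\in C_c(E^2)$ and $\Pi\in\mathcal P$, (2.1) and dominated convergence give
$$\int\Phi\,\mathrm d(\Pi\otimes Q^k)=\iint\Phi(x,s(x)y)\,Q^k((o,\xi(x)),\mathrm dy)\,\Pi(\mathrm dx)+o(1).$$
Conditioning on $\xi(x)$ and multiplying by its $\omega$-density turns the integrand into an element of $L^1(\omega;C_0(E))$. Hence $\Pi\otimes Q^k\to\Pi\otimes R$ vaguely.

*The gap.* Let $\beta=\inf_g\operatorname{Gap}(Q,g\Pi)$. Since $\operatorname{Gap}(Q_g,\Pi)=\operatorname{Gap}(Q,g\Pi)$, concavity gives $\operatorname{Gap}(Q^k,\Pi)\ge\beta$. The accepted flows of the $Q^k$ have marginals at most $\Pi$, so they are tight. Any weak limit point is symmetric and lies below $\Pi\otimes R$, hence below the accepted flow of $\bar Q$. Thus $\mathcal E_{\bar Q}(f)\ge\beta\operatorname{Var}_\Pi f$ for bounded continuous $f$, and by density for $f\in L^2(\Pi)$.

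*The Haar mixture.* If $Q$ is $\mu_*$-reversible, so is each $Q^k$. The convergence argument applies to $\mu_*$ restricted to compact sets, so $\bar Q$ is $\mu_*$-reversible.

Choose a right $K$-invariant function $b_0\ge0$ in $C_c(G)$ with $\int b_0\,\mathrm d\nu=1$, and set $b(ao,\xi)=b_0(a)$. Then $\int b(gx)\nu(\mathrm dg)=1$ for every $x$. The finite symmetric measure
$$\tfrac12(b(x)+b(y))\,\mu_*(\mathrm dx)\bar Q(x,\mathrm dy)$$
can be written as $\mu(\mathrm dx)Q'(x,\mathrm dy)$, with $\mu\ll\mu_*$ and $Q'$ reversible for $\mu$. Substitution in (1.2) gives $Q'_*=\bar Q$. ∎

### 2.3 Non-amenable groups

**Theorem 2.3.** *Let $G$ be non-amenable. For every $\delta>0$ there are a finite set $X$ and an admissible family $\mathcal P$ of finitely supported targets on $G\times X$ such that $\gamma(\mathcal P)>0$ and $\gamma_G(\mathcal P)\le\delta\gamma(\mathcal P)$.*

*Proof.* Let $L$ be the left regular representation. There is a finite symmetric set $V\ni e$ for which $M=|V|^{-1}\sum_{s\in V}L_s$ has norm less than one. Otherwise every finite set would have almost invariant non-negative unit vectors, and their squares would cluster at an invariant mean.

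Fix $\theta\in(\|M\|,1)$ and a strictly positive $\zeta\in L^2(G)$. Put $\eta=\sum_{j\ge0}\theta^{-j}M^j\zeta$ and $\varphi(x)=\langle L_x\eta,\zeta\rangle$. The function $\varphi$ is continuous and positive. Since $M\eta\le\theta\eta$,
$$\sum_{s\in V}\varphi(xs)\le\theta|V|\,\varphi(x)\qquad(x\in G).\tag{2.2}$$
In particular, $\theta|V|\ge1$.

Let $X=\{0\}\cup V^k$. For $x\in G$ and $w=(s_1,\dots,s_k)$, write $x_j=xs_1\cdots s_j$ and $\bar w=s_1\cdots s_k$. Let $\Pi_{x,w}$ be uniform on the set
$$\{(x_0,0),\dots,(x_k,0),(x,w)\},$$
which has $N\le k+2$ points. These targets form an admissible family.

Suppose $Q$ is equivariant. Then $Q((y,0),\{(x,w)\})=q(y^{-1}x,w)$, where $\sum_{a,w}q(a,w)\le1$. Some $w$ has $\sum_aq(a,w)\le|V|^{-k}$. Under $\Pi_{x,w}$, the indicator of $(x,w)$ has Dirichlet form at most $|V|^{-k}/N$ and variance at least $1/(2N)$. Therefore $\gamma_G(\mathcal P)\le2|V|^{-k}$.

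Now define a non-equivariant proposal. From $(x,w)$, propose $(x_0,0)$ or $(x_k,0)$ with equal probability. From $(y,0)$, propose

- $(ys,0)$ with probability $1/(3|V|)$, for each $s\in V$;
- $(y,w)$ with probability $\varphi(y\bar w)/\{3(\theta|V|)^k\varphi(y)\}$, for each $w\in V^k$;
- $(y\bar w^{-1},w)$ with probability $\varphi(y\bar w^{-1})/\{3(\theta|V|)^k\varphi(y)\}$, for each $w\in V^k$.

By (2.2), each line has total mass at most $1/3$. The remaining mass stays at $(y,0)$.

One of $\varphi(x_k)/\varphi(x_0)$ and its inverse is at least one. Hence the support of every $\Pi_{x,w}$ is connected by edges proposed in both directions with probability at least $\{3|V|(\theta|V|)^k\}^{-1}$. Cauchy–Schwarz along a path from the minimum of $f$ to its maximum gives
$$\gamma(\mathcal P)\ge\{3|V|(k+2)^2(\theta|V|)^k\}^{-1}.$$
So $\gamma_G/\gamma\le6|V|(k+2)^2\theta^k$, which tends to zero. ∎

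## 3 Cholesky kernel

In Sections 3–5, $d\ge2$ and $n\ge d+2$ are integers, $m=n-d$, and
$$\mathcal W=\{W_d(n,\Sigma):\Sigma\in\mathbb S_d^+\}.$$
Standard facts about Wishart laws are taken from Muirhead (1982, Chapter 3).

### 3.1 Two elementary moves

We need the discrete Hardy inequality. If $0<w_{j+1}\le\theta w_j$ with $\theta<1$, Young's convolution inequality gives
$$\sum_{j\ge1}w_j(b_j-b_1)^2\le(1-\sqrt\theta)^{-2}\sum_{j\ge1}w_{j+1}(b_{j+1}-b_j)^2.\tag{3.1}$$

**Lemma 3.1.** *Let $r^2\sim\chi^2_k$ and $z\sim\mathcal N(0,1)$ be independent, with $r>0$ and $k\ge3$. Let $\mathcal E_1$ and $\mathcal E_2$ be the Dirichlet forms for the proposals $r\mapsto e^br$ and $z\mapsto z+br$, where $b\sim\mathcal N(0,1/k)$. If $\mathbb E_r$ denotes averaging over $r$, then*
$$\mathcal E_1(f)\ge c\|f-\mathbb E_rf\|^2,\qquad\mathcal E_1(f)+\mathcal E_2(f)\ge c\operatorname{Var}f.$$

*Proof.* First consider a density $p\propto e^{-U}$ on $\mathbb R$, with $U$ convex, $U'(0)=0$ and $U''\asymp1$ on $[-1,1]$. Take symmetric increments with density at least $c$ on $[-2,2]$. We claim that the gap is bounded below by a constant.

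Let $b_j$ be the Lebesgue mean of $f$ on $[j-1,j]$, and let $e_j=\int_j^{j+1}(f-b_j)^2p$. Moves towards zero are accepted, so $\sum_{j\ge1}e_j\le C\mathcal E(f)$. Also,
$$p(j+1)(b_{j+1}-b_j)^2\le e_j,\qquad p(j+1)\le e^{-c}p(j).$$
By (3.1), $\int_1^\infty(f-b_1)^2p\le C\mathcal E(f)$. The left tail is treated in the same way. On $[-1,1]$ we have $p\asymp1$, so $\mathcal E(f)$ also controls the variance there. This proves the claim.

The variable $y=\sqrt k\log(r/\sqrt k)$ has mode zero, $U''(y)=2e^{2y/\sqrt k}$, and standard normal increments. The first inequality follows.

The claim also applies to $z$ on the event $B=\{1/2\le r/\sqrt k\le2\}$, which has probability at least $c$. With $g=f-\mathbb E_zf$, this gives $\mathbb E[1_Bg^2]\le C\mathcal E_2(f)$. Hence
$$\mathbb P(B)\|\mathbb E_rg\|^2\le2\mathbb E[1_Bg^2]+2\|f-\mathbb E_rf\|^2\le C(\mathcal E_1(f)+\mathcal E_2(f)).$$
Finally, $\operatorname{Var}f=\|f-\mathbb E_rf\|^2+\|\mathbb E_rg\|^2$. ∎

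Put $k_i=n+d+1-2i$, and let $\varpi$ be the Lebesgue density of the target.

**Algorithm 1 (Cholesky kernel).** The input is $S=TT^\top$, where $T$ is lower triangular with positive diagonal and columns $t_1,\dots,t_d$.

1. Draw $i$ uniformly from $\{1,\dots,d\}$ and $b\sim\mathcal N(0,1/k_i)$.
2. With probability $1/2$, replace $t_i$ by $e^bt_i$ and set $w=e^{2b(d-i+1)}$.
3. Otherwise set $w=1$, draw $j$ uniformly from $\{1,\dots,d\}$, and if $j<i$ replace $t_j$ by $t_j+bt_i$.
4. Accept the resulting matrix $S'$ with probability $\min\{1,w\varpi(S')/\varpi(S)\}$.

The proposal is equivariant under lower triangular matrices with positive diagonal. These act transitively on $\mathcal W$, so we may take $\Sigma=I$.

### 3.2 A Poincaré inequality for the Cholesky factor

Under $W_d(n,I)$ the entries of $T$ are independent. Those below the diagonal are standard normal, and $T_{ii}^2\sim\chi^2_{n_i}$ with $n_i=n-i+1$. Thus $|t_i|^2\sim\chi^2_{k_i}$, independently of the direction of $t_i$.

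Let $\mathbb E_{ii}$ average over $|t_i|$. For $j<i$, let $\mathbb E_{ij}$ average over the standard normal component $z_{ij}=\langle t_j,t_i\rangle/|t_i|$ of $t_j$. All remaining coordinates are held fixed.

**Proposition 3.2.** *For every square-integrable $f$,*
$$\operatorname{Var}f\le76\,\mathcal D,\qquad\mathcal D=\sum_{j\le i}\|f-\mathbb E_{ij}f\|^2.$$

The proof is a martingale decomposition, in the tradition of Lu and Yau (1993). Its main error terms are each detected by two different moves, and this lets us absorb them.

*Proof.* Let $\mathcal F_i$ be generated by the first $i$ rows. Let $H_{ij}$ consist of the square-integrable $\mathcal F_i$-measurable functions with mean zero in $T_{ij}$. When $j<i$, we also require that they do not depend on $T_{ii}$. Write $P_{ij}$ for the orthogonal projection onto $H_{ij}$.

Reveal the entries row by row, from left to right. The martingale difference at entry $(i,j)$ is the projection of $f$ onto a subspace of $H_{ij}$. Therefore
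$$\operatorname{Var}f\le\sum_{j\le i}\|P_{ij}f\|^2.\tag{3.2}$$

*Test functions.* Let $\phi$ be a finite sum of products of a $C_c^\infty$ function of $T_{ij}$ and a bounded function of the other entries allowed in $H_{ij}$. With $\partial_{ij}=\partial/\partial T_{ij}$ and $l>i$, define
$$\begin{aligned}
j<i:&\quad\chi=(T_{ij}-\partial_{ij})\phi,&&\zeta=\phi/T_{ii},&&\eta_{lij}=T_{li}T_{lj},\\
j=i:&\quad\chi=(T_{ii}^2-n_i-T_{ii}\partial_{ii})\phi,&&\zeta=\sqrt2\,\phi,&&\eta_{lii}=(T_{li}^2-1)/\sqrt2.
\end{aligned}$$
The functions $\chi$ are dense in $H_{ij}$, since a function orthogonal to all of them has zero weak derivative in $T_{ij}$.

The Gaussian Poincaré constant is one. The Brascamp–Lieb (1976) inequality states that $\operatorname{Var}g\le\mathbb E\langle(\nabla^2U)^{-1}\nabla g,\nabla g\rangle$ for a density $e^{-U}$ with $U$ strictly convex. Applied to $T_{ii}^2$, it gives
$$\operatorname{Var}g\le\frac{\mathbb E(T_{ii}\partial_{ii}g)^2}{2(n_i-2)}.$$
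Apply these two inequalities to an antiderivative $g$ of $\phi$, in $T_{ij}$ or $\log T_{ii}$ respectively, and use $\|\phi\|^2=\langle g,\chi\rangle$. Since $\mathbb ET_{ii}^{-2}=1/(n_i-2)$, both cases give $\|\zeta\|^2\le\|\chi\|^2/(n_i-2)$. Hence
$$(d-i)\|\zeta\|^2\le\|\chi\|^2.\tag{3.3}$$

Put $\psi=\chi+\zeta\sum_{l>i}\eta_{lij}$. With $r=|t_i|$, direct substitution shows
$$\psi=\frac r{T_{ii}}(z_{ij}-\partial_{z_{ij}})\phi\quad(j<i),\qquad\psi=(r^2-k_i-r\partial_r)\phi\quad(j=i).$$
Integration by parts gives $\mathbb E_{ij}\psi=0$. The variables $\eta_{lij}$, $l>i$, are centred, orthonormal and independent of $\mathcal F_i$. So $\|\psi\|^2\le2\|\chi\|^2$ by (3.3).

Let $c_{lij}=\mathbb E[f\eta_{lij}\mid\mathcal F_{l-1}]$. Then
$$\langle f,\chi\rangle=\langle f-\mathbb E_{ij}f,\psi\rangle-\sum_{l>i}\langle c_{lij},\zeta\rangle.$$
By Cauchy–Schwarz and (3.3),
$$\|P_{ij}f\|\le\sqrt2\,\|f-\mathbb E_{ij}f\|+\Big(\sum_{l>i}\|c_{lij}\|^2\Big)^{1/2}.\tag{3.4}$$

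*Absorption.* Put
$$\Lambda=\sum_{j<i}\|P_{ij}f\|^2,\qquad B=\sum_{l>i>j}\|c_{lij}\|^2,\qquad B'=\sum_{l>i}\|c_{lii}\|^2.$$
The projection of $f$ onto $\eta_{lij}L^2(\mathcal F_{l-1})$ has norm $\|c_{lij}\|$. For $j<i$, this subspace lies in both $H_{li}$ and $H_{lj}$. For $j=i$, it lies in $H_{li}$. These subspaces are mutually orthogonal, so $\Lambda\ge2B+B'$.

Summing (3.4) in $\ell^2$ over $j<i$ gives $\sqrt\Lambda\le\sqrt{2\mathcal D}+\sqrt{\Lambda/2}$. Thus $\Lambda\le24\mathcal D$. The diagonal case gives $\sum_i\|P_{ii}f\|^2\le4\mathcal D+2B'\le52\mathcal D$. Now use (3.2). ∎

### 3.3 The unconstrained benchmark

**Proposition 3.3.** *The Cholesky kernel has gap at least $c/d^2$ on every member of $\mathcal W$. Moreover, $\gamma(\mathcal W)\asymp d^{-2}$.*

*Proof.* Let $\mathcal E_{ii}$ and $\mathcal E_{ij}$ be the forms of the individual moves. The form of Algorithm 1 is
$$\frac1{2d}\sum_i\mathcal E_{ii}+\frac1{2d^2}\sum_{j<i}\mathcal E_{ij}\ge\frac1{2d^2}\Big\{\sum_i\mathcal E_{ii}+\sum_{j<i}(\mathcal E_{ii}+\mathcal E_{ij})\Big\}.$$
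Lemma 3.1, applied conditionally to $(|t_i|,z_{ij})$, bounds this below by $c\mathcal D/d^2$. Proposition 3.2 gives the first claim.

For the upper bound we may assume $d\ge4$. Partition $S$ with a leading block $S_{11}$ of size $p=\lfloor d/2\rfloor$. Use the coordinates
$$R=S_{21}S_{11}^{-1},\qquad\xi=(S_{11},\,S_{22}-S_{21}S_{11}^{-1}S_{12}).$$
Block lower triangular matrices with identity diagonal blocks translate $R$ and fix $\xi$. They form an abelian group. By Theorem 2.2, it suffices to consider proposals whose increment $Z=R'-R$ is independent of $R$ given $\xi$.

Under $W_d(n,I)$, the rows of $R$ are independent $\mathcal N(0,S_{11}^{-1})$ vectors given $\xi$. Symmetry of $J$ and Chebyshev's inequality yield
$$\sum_{a,b}\mathcal E_Q(R_{ab})\le\mathbb E\big[|Z|^2\,1\{\langle R,Z\rangle\le-|Z|^2/2\}\big]\le4\,\mathbb E\|S_{11}^{-1}\|_{\mathrm{op}}.$$
For $t\ge1$, Halko, Martinsson and Tropp (2011, Proposition 10.4) give
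$$\mathbb P\Big(\|S_{11}^{-1}\|_{\mathrm{op}}^{1/2}\ge\frac{te\sqrt n}{n-p+1}\Big)\le t^{-(n-p+1)}.$$
So the sum of the forms is at most $C/n$. The sum of the variances is $p(d-p)/(n-p-1)$, and hence the gap is at most $C/d^2$. ∎

## 4 Equivariant kernels on positive definite matrices

Now let $G=\mathrm{GL}_d$ and $\Pi=W_d(n,I)$. Let $\mathrm dA$ be Haar measure on $G$, which is bi-invariant, and take $\mathrm{vol}$ to be its image under $A\mapsto AA^\top$. The density of $\Pi$ with respect to $\mathrm{vol}$ is
$$\pi(S)\propto(\det S)^{n/2}e^{-\operatorname{tr}S/2}.$$
Below, $O$ is uniform on $\mathrm O(d)$. A random matrix $A$ has law $\pi(AA^\top)\mathrm dA$, which is the law of $S^{1/2}O$ for $S\sim\Pi$.

For a smooth function $f$ on $\mathbb S_d^+$, define the symmetric matrix $D_f(A)$ by
$$\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}f(A(I+sH)A^\top)=\operatorname{tr}(D_f(A)H).$$
It satisfies $D_f(AO)=O^\top D_f(A)O$.

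### 4.1 Random rotations

The traceless symmetric matrices form an absolutely irreducible representation of $\mathrm O(d)$, of dimension $N_d=(d-1)(d+2)/2\asymp d^2$. Hence, for symmetric $D$ and $H$,
$$\mathbb E\,\big(\operatorname{tr}(DOH^\circ O^\top)\big)^2=|D^\circ|^2|H^\circ|^2/N_d.\tag{4.1}$$

**Lemma 4.1.** *If $\operatorname{tr}D=0$, then $\|\operatorname{tr}(DOHO^\top)\|_{L^4}\le C|D||H^\circ|/d$.*

*Proof.* We may assume $H=H^\circ$ and $d\ge6$. Write a standard Gaussian $d\times d$ matrix as $Z=OP$, where $P=(Z^\top Z)^{1/2}$ is independent of $O$. By Schur's lemma, $\mathbb E[PBP]=aB+a'(\operatorname{tr}B)I$ for symmetric $B$.

Taking $B=I$ and $B=e_1e_1^\top$ gives $a(1-1/d)=\mathbb EP_{11}^2-1$. Since $\mathbb E\operatorname{tr}P^2=d^2$ and $\mathbb E\operatorname{tr}P^4\le3d^3$, Hölder's inequality gives $\mathbb EP_{11}^2\ge(\mathbb E\operatorname{tr}P/d)^2\ge d/3$. Thus $a\ge d/6$.

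Now $\mathbb E[\operatorname{tr}(DZHZ^\top)\mid O]=a\operatorname{tr}(DOHO^\top)$. In terms of eigenvalues, $\operatorname{tr}(DZHZ^\top)$ has the law of $\sum_{i,j}D_iH_j(Z_{ij}^2-1)$, whose $L^4$ norm is at most $C|D||H|$. Conditional Jensen completes the proof. ∎

### 4.2 A slow observable

An equivariant $Q$ is determined by $Q(I,\cdot)$, which is invariant under orthogonal conjugation. So there is a law $\Gamma$ on diagonal matrices $h$ such that $Q(S,\cdot)$ is the law of $S^{1/2}Oe^hO^\top S^{1/2}$.

Let $N_h$ be the image of $\mathrm dA$ under $A\mapsto(AA^\top,Ae^hA^\top)$. Exchanging the two coordinates turns it into $N_{-h}$. Put $M_h=(N_h+N_{-h})/2$ and $M=\int M_h\,\Gamma(\mathrm dh)$. Then $F=\pi(S)wM$ and $\check F=\pi(S')(2-w)M$ for a function $0\le w\le2$. Consequently
$$\frac{\mathrm dJ}{\mathrm dM}\le\min\big\{\sqrt{\pi(S)\pi(S')},\,2\pi(S)\big\}.\tag{4.2}$$

With $W=S^{-1}$, define
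$$u(S)=\frac{W_{12}}{\operatorname{tr}W},\qquad e(h)=\int(u(S')-u(S))^2\sqrt{\pi(S)\pi(S')}\,\mathrm dM_h.\tag{4.3}$$

**Proposition 4.2.** *We have $\Pi(u)=0$ and $\|u\|^2\ge c/(md^2)$. For every diagonal $h$,*
$$e(h)\le Cd^{-4}\min\{|h^\circ|^2,1/n\},\qquad e(h)\le\exp(-cn\min\{1,|h^\circ|^2\}).\tag{4.4}$$

*Proof.* The mean vanishes by a change of sign. The leading $2\times2$ block of $W$ has the law of the inverse Gram matrix of independent standard Gaussian vectors $g_1,g_2\in\mathbb R^{m+2}$. Hence
$$|W_{12}|\ge\frac{|\langle g_1,g_2\rangle|}{|g_1|^2|g_2|^2}\ge cm^{-3/2}$$
with probability at least $3/4$. Since $\mathbb E\operatorname{tr}W=d/(m-1)$, we have $\operatorname{tr}W\le4d/m$ with probability at least $1/2$. The variance bound follows.

*The gradient.* With $y_a=A^{-1}e_a$,
$$D_u(A)=\frac{u\sum_ay_ay_a^\top-(y_1y_2^\top+y_2y_1^\top)/2}{\operatorname{tr}W}.$$
Thus $\operatorname{tr}D_u=0$ and $|D_u|\le(W_{11}+W_{22})/\operatorname{tr}W\le1$.

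Given the eigenvalues of $W$, the ratio $W_{11}/\operatorname{tr}W$ is a convex combination of squared coordinates of a uniform unit vector. Its $L^4$ norm is therefore at most $C/d$. Since $AO$ has the law of $A$, Lemma 4.1 gives
$$\|\operatorname{tr}(D_u(A)H)\|_{L^4}\le C|H^\circ|/d^2.\tag{4.5}$$

*A change of variables.* Put $\tau=\tanh(h/2)$, so that $(I-\tau)e^h=I+\tau$. Substituting $A(I-\tau)^{1/2}$ for $A$ in (4.3) gives
$$e(h)=\det(I-\tau^2)^{n/4}\;\mathbb E\big[u(A(I+\tau)A^\top)-u(A(I-\tau)A^\top)\big]^2.\tag{4.6}$$
The difference is at most $\min\{1,|h^\circ|\}$ in absolute value, by $|u|\le1/2$ and the bounds on $D_u$. Also $|\tau|^2\ge c\min\{1,|h^\circ|^2\}$. This proves the second inequality in (4.4). It also proves the first when $\|\tau\|_{\mathrm{op}}>1/2$, because $(3/4)^{n/4}\le Cn^{-5}$.

*The case $\|\tau\|_{\mathrm{op}}\le1/2$.* For $|s|\le1$, let $A_s=A(I+s\tau)^{1/2}$ and $H_s=\tau(I+s\tau)^{-1}$. Then
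$$\frac{\mathrm d}{\mathrm ds}u(A(I+s\tau)A^\top)=\operatorname{tr}(D_u(A_s)H_s).$$
The entries of $H_s$ are obtained from those of $h$ by one $2$-Lipschitz function, so $|H_s^\circ|\le2|h^\circ|$.

The density of the law of $A_s$ relative to that of $A$ has second moment
$$\det(I+s\tau)^{-n}\det\big(2(I+s\tau)^{-1}-I\big)^{-n/2}=\det(I-s^2\tau^2)^{-n/2}.$$
Cauchy–Schwarz, (4.5) and (4.6) now yield
$$e(h)\le\frac{C|h^\circ|^2}{d^4}\int_{-1}^1\Big(\frac{\det(I-\tau^2)}{\det(I-s^2\tau^2)}\Big)^{n/4}\mathrm ds\le\frac{C|h^\circ|^2}{d^4}\int_{-1}^1e^{-n(1-s^2)|\tau|^2/4}\,\mathrm ds.$$
The last integral is at most $C\min\{1,1/(n|\tau|^2)\}$, and $|h^\circ|\le C|\tau|$ in this case. ∎

### 4.3 An equivariant kernel of optimal order

Consider the following equivariant proposal. Set $A=S^{1/2}O$, with columns $a_i$, and draw $b\sim\mathcal N(0,1/n)$. With equal probability, replace $a_2$ by $e^ba_2$ or $a_1$ by $a_1+ba_2$. Propose the new value of $AA^\top$.

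**Proposition 4.3.** *This proposal has gap at least $cm/(nd^2)$ on every member of $\mathcal W$.*

The proof is by duality. Kook and Vempala used a dual approach of this general kind for hit-and-run; see the account in Zhang (2026).

*Proof.* The Lebesgue density of $A$ is proportional to $|\det A|^me^{-|A|^2/2}$. Given the remaining coordinates, $r=|a_2|$ and $z=\langle a_1,a_2\rangle/r$ are as in Lemma 3.1 with $k=n$. Let $\mathbb E_*$ average over both. The accepted flow on $G$ projects to a symmetric measure below $\Pi\otimes Q$, so
$$\mathcal E_Q(f)\ge c\|f-\mathbb E_*f\|^2.\tag{4.7}$$

*Geometric estimates.* Give $\mathbb S_d^+$ the complete metric $\operatorname{tr}(S^{-1}\mathrm dS\,S^{-1}\mathrm dS)$. Its geodesics are $Ae^{sH}A^\top$, and $D_f(A)$ is the gradient in the frame $A$. Its Ricci curvature is $\operatorname{Ric}(H,H)=-d|H^\circ|^2/4$. The function $-\log\pi$ is convex along geodesics.

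For $g\in C_c^\infty$, let $\chi=\nabla^*\nabla g$, with the adjoint taken in $L^2(\Pi)$. These $\chi$ are dense in the centred functions, since $L^2$ harmonic functions on a complete connected weighted manifold are constant (Grigor'yan, 2009).

The Euclidean Hessian of the negative log Lebesgue density of $\Pi$ is $(m-1)/2$ times the metric. Brascamp–Lieb gives $\operatorname{Var}g\le2\|\nabla g\|^2/(m-1)$. Since $\|\nabla g\|^2=\langle g,\chi\rangle$, it follows that $\|\nabla g\|^2\le2\|\chi\|^2/(m-1)$.

The integrated Bochner identity (Bakry, Gentil and Ledoux, 2014) reads
$$\|\chi\|^2=\|\nabla^2g\|^2+\mathbb E\big[(\operatorname{Ric}-\nabla^2\log\pi)(\nabla g,\nabla g)\big].$$
Together these give
$$n\|\nabla g\|^2+\|\nabla^2g\|^2\le C(n/m)\|\chi\|^2.\tag{4.8}$$

*A dual function.* Let $\mathcal X=r\partial_z$ and $\mathcal Y=r\partial_r$. Then $\mathcal Xg=2(D_g)_{12}$ and $\mathcal Yg=2(D_g)_{22}$. The adjoints are
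$$\mathcal X^*=rz-\mathcal X,\qquad\mathcal Y^*=r^2-n-\mathcal Y.$$
By (4.1), averaging over the frame gives
$$\langle\nabla f,\nabla g\rangle=\mathbb E_O\big[\tfrac12N_d\,\mathcal Xf\,\mathcal Xg+\tfrac12\,\mathcal Yf\operatorname{tr}D_g\big].$$
Therefore $\langle f,\chi\rangle=\langle f,\psi\rangle$ for all $f\in L^2(\Pi)$, where
$$\psi=\tfrac12N_d\,\mathcal X^*\mathcal Xg+\tfrac12\mathcal Y^*\operatorname{tr}D_g,\qquad\mathbb E_*\psi=0.$$

*Its norm.* We have $[\mathcal X,\mathcal X^*]=r^2$, $[\mathcal Y,\mathcal Y^*]=2r^2$ and $\mathbb E[(r^2-n)\phi^2]=2\mathbb E[\phi\,\mathcal Y\phi]$. Thus, for $\phi\in C_c^\infty(G)$,
$$\|\mathcal X^*\phi\|^2+\|\mathcal Y^*\phi\|^2\le C\big(n\|\phi\|^2+\|\mathcal X\phi\|^2+\|\mathcal Y\phi\|^2\big).\tag{4.9}$$

Regard $\nabla^2g$ as a self-adjoint map on symmetric matrices. Along $Ae^{sB}$, the derivative of $D_g$ at zero is $\nabla^2g\,(B+B^\top)+[D_g,(B-B^\top)/2]$. With $H=e_1e_2^\top+e_2e_1^\top$, this gives
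$$|\mathcal X\mathcal Xg|+|\mathcal Y\mathcal Xg|\le C|\nabla^2g\,(H)|+|(D_g)_{11}-(D_g)_{22}|.$$
Both $H$ and $e_1e_1^\top-e_2e_2^\top$ are traceless. By (4.1), the right side of (4.9) for $\phi=\mathcal Xg$ is at most $Cd^{-2}(n\|\nabla g\|^2+\|\nabla^2g\|^2)$. For $\phi=\operatorname{tr}D_g$, Cauchy–Schwarz gives the same bound with $d$ in place of $d^{-2}$.

By (4.8), $\|\psi\|^2\le C(nd^2/m)\|\chi\|^2$. Since $\langle f,\chi\rangle=\langle f-\mathbb E_*f,\psi\rangle$, taking the supremum over $\chi$ gives
$$\operatorname{Var}f\le C(nd^2/m)\|f-\mathbb E_*f\|^2.$$
Now use (4.7). ∎

### 4.4 The price of invariance

**Theorem 4.4.** *For all integers $d\ge2$ and $n\ge d+2$,*
$$\gamma_{\mathrm{GL}_d}(\mathcal W)\asymp\frac{n-d}{nd^2},\qquad\frac{\gamma(\mathcal W)}{\gamma_{\mathrm{GL}_d}(\mathcal W)}\asymp\frac n{n-d}.$$

*Proof.* For equivariant $Q$, (4.2) and (4.4) give $\mathcal E_Q(u)\le C/(nd^4)$. Divide by $\|u\|^2\ge c/(md^2)$ to get the upper bound. Proposition 4.3 gives the lower bound, and Proposition 3.3 gives the ratio. ∎

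An equivariant kernel and the Cholesky kernel each have a gap that does not depend on $\Sigma$. The comparison therefore holds for every member of $\mathcal W$. It applies, for any tuning, to the kernel on $\mathbb S_d^+$ of Beskos and Kamatani (2020, Theorem 3.3).

**Example 4.5 (Inverse Wishart and non-conjugate targets).** The map $S\mapsto S^{-1}$ preserves the class of equivariant proposals, so Theorem 4.4 holds for inverse Wishart targets. It also holds for the family of all laws proportional to $e^{-\Phi}W_d(n,\Sigma)$ with $|\Phi|\le B$, with constants depending on $B$. Indeed, such a perturbation changes any gap by a factor of at most $e^{2B}$.

**Example 4.6 (Ensemble samplers).** Let $N\ge d+3$ walkers target independent copies of a non-degenerate Gaussian law on $\mathbb R^d$. Take any fixed affine equivariant proposal, which may move all walkers at once. Its gap is at most $C(N-d)/(Nd^2)$.

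To see this, note that the centred scatter matrix $S$ is Wishart with $N-1$ degrees of freedom. Given $S$, the centred ensemble is $S^{1/2}$ times a uniform orthonormal frame. The conditional law of the proposed scatter matrix is therefore an equivariant kernel $Q'$, where singular proposals count as staying put. The accepted flow of the ensemble projects below that of $Q'$, and Theorem 4.4 applies.

## 5 Guided Metropolis kernel

### 5.1 Asymptotic variance

Let $\Delta$ be a statistic with values in a totally ordered set. Let $\sigma(x,y)\in\{-1,0,1\}$, assumed measurable, record whether $\Delta y$ is below, equal to or above $\Delta x$. Following Kamatani and Song (2020), $Q$ is *$\Delta$-unbiased* if $\int\sigma(x,y)Q(x,\mathrm dy)=0$ for all $x$.

From $(x,z)\in E\times\{-1,1\}$, the guided kernel $P_\Delta$ proposes $y$ from $(1+z\sigma(x,y))Q(x,\mathrm dy)$. It accepts with probability $\alpha=\mathrm dJ/\mathrm dF$ and reverses $z$ on rejection. For centred $f\in L^2(\Pi)$ and $0\le\lambda<1$, put
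$$\operatorname{Var}_\lambda(f,P_\Delta)=\|f\|^2+2\sum_{k\ge1}\lambda^k\langle f,P_\Delta^kf\rangle.$$

The next lemma is a standard Schur complement computation.

**Lemma 5.1.** *Let*
$$\Theta=\sup_{v\in L^2(\Pi)}\Big\{2\int|f(y)-f(x)|\,|v(x)|\,\mathrm dJ-\|v\|^2+\int v(x)v(y)\,\mathrm dJ\Big\}.$$
*Then*
$$\liminf_{\lambda\uparrow1}\operatorname{Var}_\lambda(f,P_\Delta)\ge\frac{2\|f\|^4}{\mathcal E_Q(f)+\Theta}-\|f\|^2.$$

*Proof.* Let $P_0$ be the operator with kernel $\alpha Q$, let $\rho=1-P_01$, and let $P=P_0+\rho$. Put
$$\mathsf Da(x)=\int\sigma\alpha\,(a(y)-a(x))\,Q(x,\mathrm dy).$$
On functions written as $a(x)+zv(x)$,
$$P_\Delta=\begin{pmatrix}P&-\mathsf D^*\\\mathsf D&P_0-\rho\end{pmatrix}.$$
The upper left block of $(I-\lambda P_\Delta)^{-1}$ is the inverse of the positive self-adjoint operator
$$B_\lambda=I-\lambda P+\lambda^2\mathsf D^*(I-\lambda P_0+\lambda\rho)^{-1}\mathsf D.$$
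Since $I-\lambda P_0+\lambda\rho\ge\lambda(I-P_0)$,
$$\langle f,B_\lambda f\rangle\le(1-\lambda)\|f\|^2+\mathcal E_Q(f)+\sup_v\{2\langle\mathsf Df,v\rangle-\langle v,(I-P_0)v\rangle\}.$$
The supremum is at most $\Theta$. Finally, $\langle f,B_\lambda^{-1}f\rangle\ge\|f\|^4/\langle f,B_\lambda f\rangle$. ∎

### 5.2 Non-amenability limits the gain

A guided kernel gains from long runs of accepted moves. The following quantitative form of non-amenability limits such runs.

**Lemma 5.2.** *There is an absolute $\varepsilon_0>0$ such that, for every $\Psi\in L^2(\mathrm{vol})$,*
$$\int\Psi(S)\Psi(S')\,\mathrm dM_h\le(1-\kappa(h))\int\Psi^2\,\mathrm{d\,vol},\qquad\kappa(h)=\begin{cases}c\min\{1,d|h^\circ|^2\},&|h^\circ|\le\varepsilon_0,\\c/d,&|h^\circ|>\varepsilon_0.\end{cases}$$

*Proof.* The case $h^\circ=0$ is Cauchy–Schwarz. Otherwise use blocks with leading size $p=\lfloor d/2\rfloor$, and set
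$$\varphi(S)=\log\det S_{11}-(p/d)\log\det S.$$
If $T$ is the Cholesky factor of $S$, then $\varphi(TBT^\top)=\varphi(S)+\varphi(B)$. So under $M_h$, given any $S$, the increment $\varphi(S')-\varphi(S)$ has the law of
$$\xi=\log\det(e^H)_{11},\qquad H=\pm Oh^\circ O^\top,$$
with a fair sign.

Normalise $\int\Psi^2\,\mathrm{d\,vol}=1$. By symmetry of $M_h$ and Cauchy–Schwarz,
$$\mathbb E\xi=\frac12\int(\Psi(S)^2-\Psi(S')^2)(\varphi(S')-\varphi(S))\,\mathrm dM_h\le\Big(\mathbb E\xi^2\int(\Psi(S)-\Psi(S'))^2\,\mathrm dM_h\Big)^{1/2}.$$
It therefore suffices to show that $\mathbb E\xi>0$ and $(\mathbb E\xi)^2/\mathbb E\xi^2\ge2\kappa(h)$.

For small $|H|$, expand the exponential and the logarithm. The trace norm of $H^k$ is at most $|H|^k$ for $k\ge2$, so uniformly in $d$,
$$\big|\xi-\operatorname{tr}H_{11}-\tfrac12|H_{12}|^2\big|\le C|H|^3.$$
We have $\mathbb E\operatorname{tr}H_{11}=0$. By (4.1),
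$$\mathbb E(\operatorname{tr}H_{11})^2\le\frac{C|h^\circ|^2}d,\qquad\mathbb E|H_{12}|^2=\frac{p(d-p)}{2N_d}|h^\circ|^2\ge\frac{|h^\circ|^2}5.$$
For $|h^\circ|\le\varepsilon_0$, this gives $\mathbb E\xi\ge|h^\circ|^2/20$ and $\mathbb E\xi^2\le C(|h^\circ|^2/d+|h^\circ|^4)$, as required.

By Cauchy–Binet, $\det(e^{tH})_{11}$ is a convex combination of exponentials $e^{t\beta}$ with $|\beta|\le\sqrt d|H|$. Its logarithm is convex in $t$ and vanishes at zero. For $|h^\circ|>\varepsilon_0$, it follows that $\mathbb E\xi\ge\varepsilon_0|h^\circ|/20$ and $\mathbb E\xi^2\le d|h^\circ|^2$. ∎

**Theorem 5.3.** *Let $d\ge2$ and $n\ge d+2$ be integers, and let $\Pi\in\mathcal W$. There is a bounded, centred, non-zero function $u$ such that, for every $\mathrm{GL}_d$-equivariant $Q$ and every $\Delta$ for which $Q$ is $\Delta$-unbiased,*
$$\liminf_{\lambda\uparrow1}\frac{\operatorname{Var}_\lambda(u,P_\Delta)}{\operatorname{Var}_\Pi u}\ge\frac{cd^3}{n-d}-1.$$
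*The statistic $\Delta$ may depend on the target.*

*Proof.* By equivariance take $\Sigma=I$, and let $u$ be as in (4.3). By (4.2) and Cauchy–Schwarz,
$$\int|u(S')-u(S)|\,|v(S)|\,\mathrm dJ\le\|v\|\int\sqrt{2e(h)}\,\Gamma(\mathrm dh).$$
By (4.2) and Lemma 5.2 with $\Psi=|v|\sqrt\pi$,
$$\|v\|^2-\int v(S)v(S')\,\mathrm dJ\ge\|v\|^2\int\kappa(h)\,\Gamma(\mathrm dh).$$
Hence $\Theta\le\int2e(h)/\kappa(h)\,\Gamma(\mathrm dh)$, where the integrand is zero if $h^\circ=0$.

For $|h^\circ|\le\varepsilon_0$, the first bound in (4.4) and $n\ge d$ give $e/\kappa\le Cd^{-5}$. For $|h^\circ|>\varepsilon_0$, the second gives $e/\kappa\le Cde^{-cn}\le Cd^{-5}$. Also $\mathcal E_Q(u)\le Cd^{-5}$. Apply Lemma 5.1 with $\|u\|^2\ge c/(md^2)$. ∎

For the Cholesky kernel, the same variance ratio is at most $Cd^2$ for every square-integrable function. For $n\le2d$, the order in Theorem 5.3 is already attained without guiding, by Proposition 4.3.

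## 6 An exponential loss

Let $E=\{S\in\mathbb S_2^+:\det S=1\}$ and $G=\mathrm{SL}_2$. Let $\mathcal H_\varepsilon$ consist of the laws with $\mathrm{vol}$-density proportional to
$$\exp(-\varepsilon\operatorname{tr}(\Sigma^{-1}S)/2),\qquad\Sigma\in E.$$
These are Wishart laws conditioned on the determinant, also called hyperboloid distributions (Jensen, 1981).

**Theorem 6.1.** *Let $0<\varepsilon\le1/2$ and $\delta=\sqrt{\varepsilon\log(1/\varepsilon)}$. Then*
$$\gamma_G(\mathcal H_\varepsilon)\le C\delta,\qquad\gamma(\mathcal H_\varepsilon)\ge\frac c{\log(1/\varepsilon)}.$$
*For each target and every guided version of an equivariant proposal, some bounded function has stationary autocorrelation at least $1/2$ at all lags up to $c/\delta$.*

*Proof.* Identify $E$ with the hyperbolic plane. In polar coordinates $(r,\theta)$ about $I$ and half-plane coordinates $(x,y)$,
$$\tfrac12\operatorname{tr}S=\cosh r=\frac{1+x^2+y^2}{2y},\qquad\mathrm{vol}=\sinh r\,\mathrm dr\,\mathrm d\theta=y^{-2}\,\mathrm dx\,\mathrm dy.$$

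*Equivariant proposals.* Take $\Sigma=I$. The normalising constant is $Z(\varepsilon)\propto e^{-\varepsilon}/\varepsilon$. An equivariant proposal is a mixture of uniform jumps to distance $t$. Each is $\mathrm{vol}$-reversible, so the accepted flow is the corresponding mixture of flows $J_t$.

Put $a=\cosh(t/2)$. If the midpoint of a jump has radius $\bar r$, then $\cosh r+\cosh r'=2a\cosh\bar r$. Bounding the minimum of the two densities by their geometric mean gives
$$J_t(E^2)\le Z(a\varepsilon)/Z(\varepsilon)\le1/a.$$
The hyperbolic law of cosines gives
$$|\cos\theta'-\cos\theta|\le\frac{2a}{\sqrt{\sinh r\sinh r'}}\le a\Big(\frac1{\sinh r}+\frac1{\sinh r'}\Big).$$
Also $\mathbb E[1/\sinh r]=\varepsilon e^\varepsilon\int_0^\infty e^{-\varepsilon\cosh r}\,\mathrm dr\le C\delta^2$. Therefore
$$\int|\cos\theta'-\cos\theta|\,\mathrm dJ_t\le\min\{2/a,\,Ca\delta^2\}\le C\delta.$$
Since $\cos\theta$ has variance $1/2$, this bounds the gap. A stationary guided chain has the same accepted flow. Hence $\mathbb E|\cos\theta_k-\cos\theta_0|\le Ck\delta$, which proves the autocorrelation claim.

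*A triangular proposal.* Let $L=\lceil\log(1/\varepsilon)\rceil$. Draw $b\sim\mathcal N(0,1)$, and draw $l$ uniformly from $\{0,\dots,L\}$. Propose $(x,e^by)$ or $(x+be^ly,y)$ with equal probability. This is equivariant under the transitive group of maps $(x,y)\mapsto(ax+a',ay)$, $a>0$. So again take $\Sigma=I$.

Put $y=\varepsilon e^v$. The proposal is symmetric for $\mathrm dx\,\mathrm dv$, and the target density is proportional to $e^{-U}$, where
$$U=v+\frac{\alpha+\beta}2,\qquad\alpha=(1+x^2)e^{-v},\qquad\beta=\varepsilon^2e^v.$$
The integral of $e^{-U}$ is of order one.

*The centre.* Fix a large absolute integer $j_0$. For $-j_0\le j\le2L+j_0$, let
$$D_j=[-j_0e^{j/2},j_0e^{j/2}]\times[j,j+2],\qquad D=\bigcup_jD_j.$$
Let $b_j$ and $s_j^2$ be the mean and variance of $f$ under the uniform law on $D_j$.

On $D_j$ we have $|U-j|\le C$. Some choice of $l$ gives horizontal standard deviation of order $e^{j/2}$ there. Thus the horizontal proposal density across $D_j$ is at least $ce^{-j/2}/L$, and the vertical one is at least $c$. Tensorisation of variance on each rectangle, with bounded overlap, gives
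$$\sum_je^{-j/2}s_j^2\le CL\,\mathcal E(f).$$
Consecutive rectangles share a fixed fraction of their areas, so $(b_{j+1}-b_j)^2\le C(s_j^2+s_{j+1}^2)$. Subtract a constant from $f$ to make $b_{-j_0}=0$. By (3.1),
$$\int_Df^2\,\mathrm d\Pi\le CL\,\mathcal E(f).\tag{6.1}$$

*The tails.* Outside $D$, $\max\{\alpha,\beta\}$ is as large as we wish if $j_0$ is large. For $b\in[1,2]$, define a move $\phi_b$ as follows.

- If $\alpha\ge20\beta$, replace $v$ by $v+b$. This lowers $U$ by at least $\alpha/10-2$.
- If $\beta\ge20\alpha$, replace $v$ by $v-b$. This lowers $U$ by at least $\beta/10$.
- Otherwise $\beta$ is large and $x^2e^{-v}\ge\beta/20-1\ge\beta/25$, so $|x|\ge y/5$. Move $x$ towards zero by $by/10$. This lowers $U$ by at least $\beta/100$.

Choose $j_0$ so that each move multiplies the density by at least $16$. These moves are always accepted, and they are proposed with density at least $c/L$ in $b$. For fixed $b$, the map $\phi_b$ has four pieces, each the restriction of a bijection preserving $\mathrm dx\,\mathrm dv$. Thus
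$$\int_{D^c}f^2\,\mathrm d\Pi\le2\int_1^2\!\!\int_{D^c}\big\{(f-f\circ\phi_b)^2+(f\circ\phi_b)^2\big\}\,\mathrm d\Pi\,\mathrm db\le CL\,\mathcal E(f)+\tfrac12\|f\|^2.$$
Adding (6.1) gives $\operatorname{Var}f\le\|f\|^2\le CL\,\mathcal E(f)$. ∎

## 7 Discussion

Theorem 2.2 gives a precise meaning to the robustness of the Metropolis–Haar kernel. For an amenable group and an invariant reference measure, restricting to Haar mixtures costs nothing in the worst case. For a non-amenable group, our examples suggest imposing equivariance only under an amenable subgroup that is still transitive on the targets.

The results have three main limitations. They count iterations of proposals fixed in advance, so they do not cover adaptive or gradient-based methods. The Wishart gain is unbounded only when $n-d$ is small compared with $d$. The constants have not been optimised, and we make no claim about the dimension at which the gain becomes visible in practice.

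Two questions remain open here. One is whether the Cholesky kernel keeps its advantage for posteriors that are not bounded perturbations of Wishart laws. The other is whether Theorem 2.2 has an analogue for guided kernels, where averaging over the group can cancel the direction and our argument does not apply.

## References

Andrieu, C. and Livingstone, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* 49.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Beskos, A. and Kamatani, K. (2020). MCMC algorithms for posteriors on matrix spaces. arXiv:2008.02906.

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57.

Boyd, S., Diaconis, P., Parrilo, P. and Xiao, L. (2009). Fastest mixing Markov chain on graphs with symmetries. *SIAM J. Optim.* 20.

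Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Chen, F., Lovász, L. and Pak, I. (1999). Lifting Markov chains to speed up mixing. *Proc. 31st STOC*.

Chen, Y. (2025). New affine invariant ensemble samplers and their dimensional scaling. arXiv:2505.02987.

Choi, M. C. H., Lim, R. J. Y. and Wang, Y. (2025). Group-averaged Markov chains II: tuning of group action in finite state space. arXiv:2512.13067.

Gagnon, P. and Maire, F. (2024). Theoretical guarantees for lifted samplers. arXiv:2405.15952.

Goodman, J. and Weare, J. (2010). Ensemble samplers with affine invariance. *Commun. Appl. Math. Comput. Sci.* 5.

Grigor'yan, A. (2009). *Heat Kernel and Analysis on Manifolds*. AMS.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53.

Hobert, J. P. and Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Ann. Statist.* 36.

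James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

Jensen, J. L. (1981). On the hyperboloid distribution. *Scand. J. Statist.* 8.

Kamatani, K. and Song, X. (2020). Non-reversible guided Metropolis kernel. arXiv:2005.05584.

Kesten, H. (1959). Full Banach mean values on countable groups. *Math. Scand.* 7.

Liu, J. S. and Wu, Y. N. (1999). Parameter expansion for data augmentation. *J. Amer. Statist. Assoc.* 94.

Lu, S. L. and Yau, H.-T. (1993). Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.* 156.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Orbanz, P. (2024). Global optimality under amenable symmetry constraints. arXiv:2402.07613.

Paterson, A. L. T. (1988). *Amenability*. AMS.

Stone, M. (1976). Strong inconsistency from uniform priors. *J. Amer. Statist. Assoc.* 71.

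Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* 8.

Zhang, R. (2026). Hit-and-run mixes as fast as the ball walk. arXiv:2608.13487.
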